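# The Length of Iterative Proportional Fitting, with Applications to Total Variation Rates for Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Proportional Fitting (IPF) computes a Schrödinger bridge by alternately correcting the two marginals of a reference measure. De Bortoli et al. (2021) showed that, for an integrable cost, the sizes of these corrections in total variation are non-increasing and are $o(n^{-1/2})$. We ask whether they are summable, *i.e.* whether IPF travels a finite distance. The answer depends on the integrability of the cost, and the critical exponent is $3/2$. The length is finite for every cost in $L^{3/2}$ and can be infinite under any weaker moment condition. For costs bounded by $B$, the worst-case length has order $B^{3/2}$. We also show that the marginal error is $O(n^{-1}\log^3 n)$ for every integrable cost, and we obtain the sharp rate $n^{-1}(\log n)^{1-q}$ for costs in $L^q$ with $1<q\le2$. No constant depends on the dimension.

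## 1 Introduction

The *Schrödinger Bridge* (SB) problem asks for the law with two prescribed marginals that is closest in relative entropy to a reference. The standard solver is IPF, also called Sinkhorn's algorithm, which is the iteration approximated by the Diffusion Schrödinger Bridge (DSB) of De Bortoli et al. (2021). Let $\pi^n$ be its iterates and put $\varepsilon_n=\|\pi^{n+1}-\pi^n\|_{\rm TV}$. This is both the size of the $n$-th correction and the marginal error of $\pi^n$. We study the *length* $\mathcal L=\sum_n\varepsilon_n$.

The question comes from one step in De Bortoli et al. (2021, Appendix F.1.2). To prove that the iterates converge, they deduce $\mathcal L<\infty$ from $\sum_n\mathrm{KL}(\pi^{n+1}|\pi^n)<\infty$ and Pinsker's inequality. That argument only gives $\sum_n\varepsilon_n^2<\infty$. Convergence has since been obtained by other methods (Nutz and Wiesel, 2023; Brannan and Gerolin, 2027). To our knowledge, the summability claim itself has not been examined.

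**The length of IPF.** We show that the claim is false under the assumptions of De Bortoli et al. (2021), and that the exact moment condition restoring it is $c\in L^{3/2}$, where $c$ is the cost. Finite length was previously available as a consequence of geometric convergence. This requires bounded costs (Franklin and Lorenz, 1989; Chen et al., 2016) or convexity or light-tail assumptions (Conforti et al., 2023; Eckstein, 2023). For $|c|\le B$, the geometric rate and the bound of Dvurechensky et al. (2018) together give a length $O(B^2)$. The true order is $B^{3/2}$.

**Rates in total variation.** For integrable costs, the best rate we know of is $\varepsilon_n=o(n^{-1/2})$ (De Bortoli et al., 2021, improving Léger, 2021). The rate $O(1/n)$ is known for positive matrices (Dvurechensky et al., 2018) and under exponential moment conditions (Ghosal and Nutz, 2022). Wang (2026a,b) extended it to matrices with zeros, with instance-dependent constants. We prove that integrability alone gives $1/n$ up to logarithms, and that any moment of order $q>1$ gives $o(1/n)$.

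**Method.** The polynomial bounds above estimate an entropy and then apply Pinsker's inequality. We instead compare $\varepsilon_n$ with the displacement of the potentials over many iterations. The model is the Littlewood–Paley theory of linear Markov semigroups (Stein, 1970) and the regularizing effect of gradient flows (Brezis, 1973). We use truncations as in Bénilan and Crandall (1991), a three-point inequality in the spirit of Brezis and Haraux (1976), and Marchaud's dyadic comparison of first and second differences. The counterexamples combine a classical Riesz product with a diffusion limit of Sinkhorn's algorithm, an idea found in Berman (2020).

**Notation.** The norm $\|\cdot\|_{\rm TV}$ is the $L^1$ norm of a density. We write $(f\oplus g)(x,y)=f(x)+g(y)$. The letter $C$ denotes a universal constant and $C_q$ one depending only on $q$. Both may change from line to line. Complete proofs are in the supplementary.

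## 2 Schrödinger Bridges and Iterative Proportional Fitting

Let $\mu$ and $\nu$ be probability measures on Polish spaces $\mathsf X$ and $\mathsf Y$. In generative modeling they are the data and prior distributions.

**A1.** *The reference is a probability measure $\pi^0=e^{-c}\,\mu\otimes\nu$ with first marginal $\mu$, and $c\in L^1(\mu\otimes\nu)$.*

The negative part of $c$ is at most $e^{-c}$. Hence $\|c\|_1\le\mathrm{KL}(\mu\otimes\nu|\pi^0)+2$, and **A1** follows from the assumption of the same name in De Bortoli et al. (2021). We set
$$Q_q=1+\int|c|^q\,d(\mu\otimes\nu).$$

The bridge $\pi^\star$ minimizes $\mathrm{KL}(\pi|\pi^0)$ over the couplings of $\mu$ and $\nu$. IPF is the recursion
$$\pi^{2n+1}=\arg\min\{\mathrm{KL}(\pi|\pi^{2n}):\pi_{\mathsf Y}=\nu\},\qquad \pi^{2n+2}=\arg\min\{\mathrm{KL}(\pi|\pi^{2n+1}):\pi_{\mathsf X}=\mu\}.$$
On path space, all the iterates have the same conditional law given their endpoints. Our results therefore apply unchanged to dynamic IPF, in discrete or continuous time.

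## 3 Length and Convergence Rate of Iterative Proportional Fitting

### 3.1 Finite length

**Theorem 1.** *Assume **A1**. Then*
$$\sum_{n\ge0}\|\pi^{n+1}-\pi^n\|_{\rm TV}\le C\Big(1+\int|c|^{3/2}\,d(\mu\otimes\nu)\Big).$$

*Sketch of proof.* The exponent is easiest to see when $|c|\le B$. The iteration is then active until time $e^{O(B)}$, that is, on $O(B)$ dyadic blocks of time. On each block, the length is controlled by a displacement of the potentials. The squares of these displacements sum to $O(B^2)$, so Cauchy–Schwarz gives $O(B^{3/2})$. For unbounded costs, the argument has to be run at all levels of the cost simultaneously. See Appendix E. ∎

Finite length has a probabilistic meaning. Gluing maximal couplings gives random variables $\mathbf X^n\sim\pi^n$ whose expected number of changes is $\mathcal L/2$, and no coupling does better. If $c\in L^{3/2}$, a sample from the reference thus becomes an exact sample from the bridge after a number of modifications with finite mean.

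### 3.2 Rates in total variation

**Theorem 2.** *Assume **A1**. For every $n\ge2$:*

*(a)* $\varepsilon_n\le C\,Q_1\,(\log n)^3/n$;

*(b) if $q\in(1,2]$, then* $\varepsilon_n\le C_q\,Q_q\big/\big(n(\log n)^{q-1}\big)$.

Consider entropic transport with a cost $\mathsf c\ge0$ and regularization $\epsilon$, started from the row-normalized Gibbs kernel. Then $Q_1\le3+\epsilon^{-1}\int\mathsf c\,d(\mu\otimes\nu)$. Up to logarithms, (a) replaces the maximum cost in the bound of Dvurechensky et al. (2018) by the average cost.

For a Brownian or Ornstein–Uhlenbeck reference and a Gaussian prior, $c$ grows quadratically. Data with a second moment therefore satisfy (a). A moment of any order above two gives $\varepsilon_n=o(1/n)$, and a third moment gives finite length.

### 3.3 Optimality

**Theorem 3.** *Let $\mu=\nu$ be the standard Gaussian distribution on $\mathbb R^d$. In each case below there is a reference satisfying **A1** with the stated properties.*

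*(a) Given a non-decreasing $\Theta:[0,\infty)\to[0,\infty)$ with $\Theta(z)=o(z^{3/2})$ at infinity: $\int\Theta(|c|)\,d(\mu\otimes\nu)<\infty$ and $\mathcal L=\infty$.*

*(b) Given a sufficiently large $B$: $|c|\le B$ and $\mathcal L\ge B^{3/2}/C$.*

*(c) Given $q\in[1,2]$ and positive numbers $b_n\to0$: $c\in L^q$ and $\limsup_n n(\log n)^{q-1}\varepsilon_n/b_n=\infty$.*

These references satisfy assumption A1 of De Bortoli et al. (2021), with one time step and transition density $e^{-c(x,y)}\nu(y)$. Parts (a) and (b) show that Theorem 1 is sharp. Part (c) shows that Theorem 2(b) is sharp, and that the power of $n$ in Theorem 2(a) is optimal.

## 4 Discussion

An integrable cost suffices for a marginal error of almost $1/n$, while summability of the errors requires a moment of order $3/2$. Theorem 1 does not follow from the sharp rate in Theorem 2(b), which is not summable even at $q=2$. A given instance can approach that rate only on a sparse set of time scales.

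We have not determined the optimal logarithmic factor in Theorem 2(a). Our counterexamples use non-Gaussian transitions, so they do not decide whether a third moment is necessary for a Brownian reference. All results concern exact IPF and do not include the regression and discretization errors of DSB.

## A Organization of the supplementary

Appendix B fixes notation and lists the known facts we use. Appendix C contains a priori estimates. Appendix D proves the two main inequalities for increments of the potentials. Theorems 1 and 2 are proved in Appendix E, and Theorem 3 in Appendix F. Assumption **A1** is in force in Appendices B–E.

## B Notation and known facts

**Potentials.** Put $f_0=0$, $g_{-1}=0$ and
$$g_n(y)=-\log\int e^{f_n(x)-c(x,y)}d\mu(x),\qquad f_{n+1}(x)=-\log\int e^{g_n(y)-c(x,y)}d\nu(y).$$
We use three known facts.

1. The bridge exists and equals $e^{f_\star\oplus g_\star}\pi^0$ for real measurable $f_\star,g_\star$. Every coupling $\pi$ satisfies $\mathrm{KL}(\pi|\pi^0)\ge\mathrm{KL}(\pi|\pi^\star)+\mathrm{KL}(\pi^\star|\pi^0)$ (Csiszár, 1975; Nutz, 2022, Theorem 2.1).
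2. We have $\pi^{2n}=e^{f_n\oplus g_{n-1}}\pi^0$ and $\pi^{2n+1}=e^{f_n\oplus g_n}\pi^0$. The potentials are integrable, and the step from $\pi^j$ to $\pi^{j+1}$ increases the mean of the updated potential by $\mathrm{KL}(\pi^{j+1}|\pi^j)$. With $G_j=\mathrm{KL}(\pi^\star|\pi^j)$, this quantity equals $G_j-G_{j+1}$ (Rüschendorf, 1995; Nutz, 2022, Section 6).
3. The sequence $(\varepsilon_n)$ is non-increasing (De Bortoli et al., 2021, Proposition 4). Indeed, $\varepsilon_{n+1}$ is the distance between corresponding marginals of $\pi^{n+1}$ and $\pi^n$.

Fact 1 with $\pi=\mu\otimes\nu$ gives $G_0\le\|c\|_1$ and $\mathrm{KL}(\mu\otimes\nu|\pi^\star)<\infty$. Hence $f_\star$ and $g_\star$ are integrable. Normalize them by $\int f_\star d\mu=0$, so that $\int g_\star d\nu=G_0\ge0$.

Let $\bar c(x)=\int|c(x,y)|d\nu(y)$ and $\bar c(y)=\int|c(x,y)|d\mu(x)$. All potentials have nonnegative means. Jensen's inequality therefore gives, for $i\in\mathbb N\cup\{\star\}$,
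$$f_i\le\bar c,\qquad g_i\le\bar c,\qquad \|f_i\|_1,\ \|g_i\|_1\le2\|c\|_1.\tag{1}$$

**Errors.** Put $P_n=\pi^{2n+1}$, $P_\star=\pi^\star$ and
$$w_n=f_{n+1}-f_n,\qquad a_n=e^{-w_n}-1,\qquad a_\star=0,\qquad k_n=\mathrm{KL}(\pi^{2n+2}|\pi^{2n+1}).$$
The marginals of $P_i$ are $(1+a_i)\mu$ and $\nu$. Moreover,
$$\|a_n\|_1=\varepsilon_{2n+1},\qquad a_n+w_n\ge\tfrac13\min(w_n^2,|w_n|),\qquad \|a_n+w_n\|_1=k_n.\tag{2}$$

**Dissipation.** On $\mathsf Z=\mathsf X\sqcup\mathsf Y$ let $\bar\mu=\mu+\nu$. Let $F_i$ equal $f_i$ on $\mathsf X$ and $-g_i$ on $\mathsf Y$, and put
$$u_n=F_n-F_\star,\qquad U_n=1+|F_n|+|F_\star|+4\bar c+8\|c\|_1.$$
For a function $\phi$ on $\mathsf Z$ write $\nabla\phi(x,y)=\phi(x)-\phi(y)$. Then $P_i=e^{\nabla F_i}\pi^0$, and for bounded $\phi$,
$$\int(a_i-a_j)\phi\,d\mu=\int\nabla\phi\,d(P_i-P_j).\tag{3}$$
Let $\psi_M(z)=\max(-M,\min(z,M))$ and $H_M(z)=\int_0^z\psi_M\le\min(z^2,M|z|)$. Since $\psi_M$ and $\exp$ are non-decreasing, (3) gives
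$$D_M(i,j):=\int(a_i-a_j)\psi_M(f_i-f_j)\,d\mu=\int|\nabla\psi_M(F_i-F_j)|\,d|P_i-P_j|.\tag{4}$$
In particular, $D_M$ is nonnegative, symmetric and non-decreasing in $M$.

**Time averages.** A *dyadic* number is an element of $\{1,2,4,\dots\}$. For dyadic $t$, put
$$\mathbb E_t[\phi_n]=\frac1t\sum_{n=t}^{2t-1}\int\phi_n\,d\mu,\qquad \tilde{\mathbb E}_t=\mathbb E_t+\mathbb E_{t/2}+\mathbb E_{t/4},$$
omitting terms whose index is below $1$. Sums over the time scales $s$ and $t$ are over dyadic values.

## C A priori estimates

### C.1 Tails of the potentials

The upper bounds (1) hold pointwise. Matching lower bounds hold in distribution after averaging in time.

**Lemma 4.** *There is a random variable $\Xi\ge1$ with $\mathrm E[\Xi^q]\le CQ_q$ for $q\in[1,2]$ such that, for every non-decreasing $\phi\ge0$ and every $N\ge1$,*
$$\frac1N\sum_{n=0}^N\int\phi(U_n)\,d\bar\mu\le C\,\mathrm E[\phi(\Xi)].$$

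*Proof.* Fix $s\ge0$. By (1),
$$\mu(f_\star<-2s)\le\nu(g_\star>s)+\pi^\star(f_\star\oplus g_\star<-s)\le\bar\mu(\bar c>s)+e^{-s},$$
and the same bound holds for $g_\star$.

Let $b_n(x)=\int\mathbf 1_{g_n>s}\,e^{f_n\oplus g_n-c}d\nu$. Then $\int b_nd\mu=\nu(g_n>s)\le\bar\mu(\bar c>s)$. Since $\int e^{-c}d\nu=1$,
$$e^{-w_n}\le b_n+e^{f_n+s}=b_n+e^{-w_n}e^{f_{n+1}+s}.$$
On $A_n=\{f_{n+1}<-s-1\}$ this gives $e^{-w_n}\le2b_n$, and hence $-w_n\le2b_n-1$. Therefore
$$(-f_{n+1}-s-1)_+-(-f_n-s-1)_+\le-w_n\mathbf 1_{A_n}\le2b_n-\mathbf 1_{A_n}.$$
Integrating and summing, we get $\sum_{n=1}^N\mu(f_n<-s-1)\le2N\bar\mu(\bar c>s)$.

Exchange the coordinates and take $\pi^1$ as the reference. The same argument, now using $f_{n+1}\le\bar c$, gives this bound for $g_n-g_0$. Also $\nu(g_0<-s)\le e^{-s}$, because $\int e^{-g_0}d\nu=1$.

Let $\Xi=C(1+\|c\|_1+\bar c(\mathbf Z)+\mathbf E)$, where $\mathbf Z\sim\bar\mu/2$ and $\mathbf E$ is a standard exponential variable. For $C$ large, these bounds and (1) prove the claim for $\phi=\mathbf 1_{(s,\infty)}$. The general case follows by the layer-cake formula. ∎

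We will need only a crude rate in entropy.

**Lemma 5.** *For $q\in[1,2]$ and $n\ge1$, $G_n\le CQ_q\,n^{-(q-1)/4}$.*

*Proof.* Write $G_{2n+1}=\int(e^z-1-z)\,d\pi^\star$ with $z=\nabla u_n$. Fix $M\ge1$ and let $A=\{|u_n(x)|\le M,\ |u_n(y)|\le M\}$.

On $A$ use $e^z-1-z\le z(e^z-1)$. By (4), this part contributes at most $D_M(n,\star)\le M\varepsilon_{2n+1}$. On $A^c$ bound the integrand by $e^z+|z|$, and note that $P_n(A^c)\le\varepsilon_{2n+1}+\bar\mu(|u_n|>M)$. We obtain
$$G_{2n+1}\le2M\varepsilon_{2n+1}+3M^{1-q}\int|u_n|^q\,d\bar\mu.$$
Pinsker's inequality and Facts 2 and 3 give $\varepsilon_n^2\le2G_0/(n+1)$. Take $M=t^{1/4}$, average over $n\in[t,2t)$ and apply Lemma 4. This gives $G_{4t}\le CQ_qt^{-(q-1)/4}$. We conclude because $(G_n)$ is non-increasing. ∎

### C.2 Consecutive errors

The next lemma shows that the error changes little in one step, and that most of it sits where $U_n$ is large.

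**Lemma 6.** *There are numbers $\gamma_n\ge0$, $n\ge1$, such that:*

*(a)* $k_n+\|w_n-w_{n-1}\|_1\le C\gamma_n$;

*(b)* $\varepsilon_{2n+1}\le2\int|w_n|\mathbf 1_{U_n>L}\,d\mu+Ce^L\gamma_n$ *for every $L\ge0$;*

*(c)* $\Gamma_t:=\sum_{t/4\le n\le4t}\gamma_n\le CQ_q\,t^{-(q-1)/8}$ *for dyadic $t$ and $q\in[1,2]$.*

*Proof.* Put
$$\Sigma_j=\pi^j+\pi^{j+1},\qquad \zeta_j=\frac{d(\pi^j-\pi^{j+1})}{d\Sigma_j},\qquad \Delta_j=\int\zeta_j^2\,d\Sigma_j.$$
Comparison with the Hellinger distance gives $\Delta_j\le2\,\mathrm{KL}(\pi^{j+1}|\pi^j)$.

The function $\zeta_{j+1}$ depends on one coordinate, and on that coordinate $\pi^j$ and $\pi^{j+2}$ have the same marginal. Under $\Sigma_j$, the conditional expectation of $\zeta_j$ given that coordinate is therefore $-\zeta_{j+1}$. Thus
$$\rho_j^2:=\int(\zeta_j+\zeta_{j+1})^2\,d\Sigma_j=\Delta_j-\Delta_{j+1}.$$
Define $\gamma_n=\sum_{j=2n-1}^{2n+1}\{\rho_j+\mathrm{KL}(\pi^{j+1}|\pi^j)\}$.

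(a) The identity
$$\pi^j-\pi^{j+2}=2(\zeta_j+\zeta_{j+1})\pi^{j+1}+\zeta_j^2\Sigma_j-\zeta_{j+1}^2\Sigma_{j+1}$$
with $j=2n-1$ gives $\|a_n-a_{n-1}\|_1\le2\rho_j+2\Delta_j$. Now use (2).

(b) Let $j=2n+1$ and let $z_0$ be a $\nu$-median of $-\zeta_{j+1}$. Fix $x$. The inequality $|\zeta_j(x)+\zeta_{j+1}(y)|\ge|\zeta_j(x)-z_0|$ holds on a set of $\nu$-measure at least $1/2$. By (1) and Markov's inequality, $e^{f_n\oplus g_n-c}\ge e^{-U_n(x)}$ on a set of $\nu$-measure at least $3/4$. Hence
$$\int|\zeta_j-z_0|\,e^{-U_n}d\mu\le4\int|\zeta_j+\zeta_{j+1}|\,dP_n\le4\rho_j.$$
Since $\zeta_j=a_n/(2+a_n)$, we have $\|a_n-2\zeta_j\|_1=\Delta_j$. With $A=\{U_n\le L\}$, it follows that $\int_A|a_n-2z_0|\,d\mu\le Ce^L\gamma_n$. Using $\int a_nd\mu=0$, we deduce
$$\int_A|a_n|\,d\mu\le\Big|\int_Aa_n\,d\mu\Big|+Ce^L\gamma_n\le\int_{A^c}|a_n|\,d\mu+Ce^L\gamma_n.$$
The claim follows from (2).

(c) We may assume $t\ge16$. As $(\Delta_j)$ is non-increasing, $\Delta_{t/4}\le16G_{t/8}/t$. Cauchy–Schwarz gives $\sum_{t/4\le j\le9t}\rho_j\le C(t\Delta_{t/4})^{1/2}$. Thus $\Gamma_t\le C(G_{t/8}+G_{t/8}^{1/2})$, and Lemma 5 applies. ∎

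## D Increments of the potentials

### D.1 A three-point inequality

Given $M>0$, let $\eta$ equal $1$ on $[-M/2,M/2]$, vanish outside $[-M,M]$, and be affine in between. Put $\chi(z)=\int_0^z\eta$. Then $|\chi|\le M$ and
$$|\eta(z)-\eta(z')|\le\tfrac2M|\psi_M(z)-\psi_M(z')|,\qquad|\chi(z)-\chi(z')|\le|\psi_M(z)-\psi_M(z')|.\tag{5}$$

**Lemma 7.** *Let all indices lie in $\mathbb N\cup\{\star\}$. For $S:\mathsf Z\to[-M,M]$ put $I=\int(a_i-a_l)\,\eta(f_i-f_l)\,S\,d\mu$.*

*(a) If $|\nabla S|\le\sum_j\omega_j|\nabla\psi_M(F_j-F_l)|$ for a probability vector $\omega$, then*
$$|I|\le3D_M(i,l)+\sum_j\omega_j\{D_M(j,l)+D_{2M}(i,j)\}.$$

*(b) If $S=\chi(F_j-F_l)$, then $I\le3D_M(i,l)+D_M(j,l)$.*

*Proof.* Let $\alpha=F_i-F_l$ and $\underline\eta(x,y)=\min\{\eta(\alpha(x)),\eta(\alpha(y))\}$. The discrete product rule and (5) give
$$|\nabla(\eta(\alpha)S)-\underline\eta\,\nabla S|\le2|\nabla\psi_M(\alpha)|.$$
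By (3) and (4), $I$ differs from $\int\underline\eta\,\nabla S\,d(P_i-P_l)$ by at most $2D_M(i,l)$.

Fix $j$ and let $\beta=F_j-F_l$. Consider a point $(x,y)$ with $\underline\eta>0$, so that $|\alpha(x)|,|\alpha(y)|\le M$. We identify measures with their densities with respect to $\pi^0$. There are three cases.

* If $\nabla\alpha\nabla\beta\ge0$ and $|\nabla\beta|\ge|\nabla\alpha|$, then $|P_i-P_l|\le|P_j-P_l|$.
* If $\nabla\alpha\nabla\beta\ge0$ and $|\nabla\beta|<|\nabla\alpha|$, then $|\nabla\psi_M(\beta)|\le|\nabla\alpha|=|\nabla\psi_M(\alpha)|$.
* If $\nabla\alpha\nabla\beta<0$, then $|P_i-P_l|\le|P_i-P_j|$, and
$$|\nabla\psi_{2M}(\beta-\alpha)|\ge|\psi_{2M}(\beta(x)-\alpha(y))-\psi_{2M}(\beta(y)-\alpha(y))|\ge|\nabla\psi_M(\beta)|.$$

The contributions of these cases to $\int\underline\eta\,|\nabla\psi_M(\beta)|\,d|P_i-P_l|$ are at most $D_M(j,l)$, $D_M(i,l)$ and $D_{2M}(i,j)$, respectively. This proves (a). In (b), $\nabla S$ has the sign of $\nabla\beta$ or vanishes, so the third case contributes a nonpositive amount. ∎

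### D.2 A square function estimate

Suppose that an integer lag $1\le\tau(t)\le\max(1,t/8)$ is given for each dyadic $t$. For $n\in[t,2t)$ put
$$d_n=f_{n+1}-f_{n+1-\tau(t)},\qquad R_n=\max(U_{n+1},U_{n+1-\tau(t)}).\tag{6}$$
Then $|d_n|\le2R_n$. By Lemma 4, $\mathbb E_t[\phi(R_n)]\le C\,\mathrm E[\phi(\Xi)]$ for every non-decreasing $\phi\ge0$.

**Proposition 8.** *For $M\ge1$ and dyadic $t_0\ge4$,*
$$\sum_{t\ge t_0}\mathbb E_t\big[d_n^2\,\mathbf 1_{R_n\le M/2}\big]\le C\big(\mathrm E[H_M(\Xi)]+MG_{t_0/2}\big).$$

*Proof.* If $\phi'$ is $5$-Lipschitz and $|\phi'|\le2M$, then Taylor's formula and (2) give, on $\mathsf X$,
$$\phi(u_{r+1})-\phi(u_r)\le-a_r\phi'(u_r)+CM(a_r+w_r).\tag{7}$$

First take $\phi=H_M$. Then
$$D_M(r,\star)\le\int\{H_M(u_r)-H_M(u_{r+1})\}\,d\mu+CMk_r.$$
Sum over $r\ge r_0$ and average over $r_0\in[t_0/4,t_0/2)$. By Lemma 4 and Fact 2,
$$\sum_{r\ge t_0/2}\{D_M(r,\star)+Mk_r\}\le C\big(\mathrm E[H_M(\Xi)]+MG_{t_0/2}\big).\tag{8}$$

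Next let $l=n+1-\tau(t)$ and take $\phi(z)=\frac12(\chi(z)-\chi(u_l(x)))^2$. The two parts of Lemma 7 give
$$\Big|\int a_r\eta(u_r)\chi(u_r)\,d\mu\Big|\le4D_M(r,\star),\qquad\int a_r\eta(u_r)\chi(u_l)\,d\mu\le3D_M(r,\star)+D_M(l,\star).$$
Summing (7) over $l\le r\le n$, we obtain
$$\int(\chi(u_{n+1})-\chi(u_l))^2d\mu\le C\sum_{r=l}^n\{D_M(r,\star)+D_M(l,\star)+Mk_r\}.$$
The integrand on the left equals $d_n^2$ when $R_n\le M/2$. The average of the right side over $n\in[t,2t)$ is at most $C\sum_{t/2\le r<2t}\{D_M(r,\star)+Mk_r\}$. Sum over $t$ and use (8). ∎

### D.3 Second differences

We now show that the potentials move almost linearly over long intervals. Fix a dyadic $t\ge16$ and an integer $1\le\tau\le t/8$. For $n\in[t,2t)$ put $l=n+1-\tau$ and
$$\xi_n=\frac{f_{l+\tau}-2f_l+f_{l-\tau}}\tau,\qquad W_n=\frac1{2\tau}\sum_{i=l-\tau}^{l+\tau-1}|w_i|.$$

**Lemma 9.** *We have $\mathbb E_t[|\xi_n|]\le C\tau\Gamma_t/t$. Moreover, for every $\lambda>0$,*
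$$\mathbb E_t\big[\xi_n^2\,\mathbf 1_{W_n\le\lambda}\big]\le C\Big(\frac\tau t\,\tilde{\mathbb E}_t[H_\lambda(w_n)]+\frac{\lambda\Gamma_t}t+\frac\lambda\tau\,\tilde{\mathbb E}_t[|w_n|]\Big).$$

*Proof.* The first claim follows from $|\xi_n|\le\sum_{l-\tau<i<l+\tau}|w_i-w_{i-1}|$ and Lemma 6(a). For the second, put $M=4\tau\lambda$. There are three steps.

*Step 1: dissipation at a fixed lag.* Let $0\le\sigma\le2\tau$ and $h_r=f_{r+\sigma}-f_r$. By (2) and Lemma 6(a),
$$\|h_r-h_{r-1}+a_{r+\sigma}-a_r\|_1\le C(\gamma_r+\gamma_{r+\sigma}).$$
Convexity gives $H_{2M}(h_r)-H_{2M}(h_{r-1})\le\psi_{2M}(h_r)(h_r-h_{r-1})$. Hence
$$D_{2M}(r+\sigma,r)\le\int\{H_{2M}(h_{r-1})-H_{2M}(h_r)\}\,d\mu+CM(\gamma_r+\gamma_{r+\sigma}).$$
Sum over $r_0<r\le2t$ and average over $r_0\in[t/4,t/2)$. Since $H_{2M}(z)=(8\tau)^2H_\lambda(z/(8\tau))$, Jensen's inequality yields
$$\sum_{t/2\le r\le2t}D_{2M}(r+\sigma,r)\le C\big(\tau^2\,\tilde{\mathbb E}_t[H_\lambda(w_n)]+M\Gamma_t\big).\tag{9}$$

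*Step 2: a truncated second difference.* Let $I^+=\{l,\dots,l+\tau-1\}$, $I^-=\{l-\tau,\dots,l-1\}$ and $y_i=F_i-F_l$. On $\mathsf Z$ define
$$T^\pm=\frac1\tau\sum_{i\in I^\pm}\eta(y_i),\qquad N^\pm=\pm\chi(y_{l\pm\tau}),\qquad S=N^+T^--N^-T^+.$$
At a point of $\mathsf X$ where $W_n\le\lambda$, all the $|y_i|$ are at most $M/2$. There $T^\pm=1$ and $S=\tau\xi_n$.

On $\mathsf X$ write $\chi(y_{i+1})-\chi(y_i)=\eta(y_i)w_i+e_i$. By (5),
$$|e_i|\le\tfrac2M\,w_i\{\psi_M(y_{i+1})-\psi_M(y_i)\}.$$
Summation by parts gives
$$\sum_{i\in I^+\cup I^-}|e_i|\le2\Big(|w_{l-\tau}|+|w_{l+\tau-1}|+\sum_{l-\tau<i<l+\tau}|w_i-w_{i-1}|\Big).$$
Telescoping, we have
$$N^\pm=-\sum_{i\in I^\pm}(a_i-a_l)\eta(y_i)-\tau a_lT^\pm+\sum_{i\in I^\pm}\{e_i+\eta(y_i)(a_i+w_i)\}.$$
The terms $\tau a_lT^\pm$ cancel in $S$, and therefore
$$S=-T^-\sum_{i\in I^+}(a_i-a_l)\eta(y_i)+T^+\sum_{i\in I^-}(a_i-a_l)\eta(y_i)+\tilde e_n.\tag{10}$$
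By Lemma 6(a), the remainder satisfies $\mathbb E_t[|\tilde e_n|]\le C(\tilde{\mathbb E}_t[|w_n|]+\tau\Gamma_t/t)$.

*Step 3: testing against $S$.* We have $|S|\le2M$ and $0\le T^\pm\le1$. By (5),
$$|\nabla(ST^\pm)|\le C\Big(|\nabla\psi_M(y_{l+\tau})|+|\nabla\psi_M(y_{l-\tau})|+\frac1\tau\sum_{j\in I^+\cup I^-}|\nabla\psi_M(y_j)|\Big).$$
Thus Lemma 7(a) applies to $ST^\pm/C$, with weights $\omega_j$ that depend only on $j-l\in[-\tau,\tau]$. Multiply (10) by $S$ and integrate:
$$\int S^2d\mu\le C\sum_{i\in I^+\cup I^-}\sum_j\omega_j\{D_{2M}(i,l)+D_{2M}(j,l)+D_{2M}(i,j)\}+2M\|\tilde e_n\|_1.$$
Average over $n$, keeping $i-l$ and $j-l$ fixed. Each dissipation term is covered by (9), so
$$\mathbb E_t[S^2]\le C\frac\tau t\big(\tau^2\,\tilde{\mathbb E}_t[H_\lambda(w_n)]+M\Gamma_t\big)+CM\,\tilde{\mathbb E}_t[|w_n|].$$
Dividing by $\tau^2$ finishes the proof. ∎

### D.4 From long increments to single steps

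Fix $p\in[1,3/2]$ and $\lambda_0\in(0,1]$. Let $\Lambda=\{1,\frac12,\frac14,\dots\}\cap[\lambda_0,1]$, and fix $\kappa\ge\sum_{\lambda\in\Lambda}\lambda^{p-1}$. Let $\Psi$ be the even convex function with $\Psi(0)=0$ and
$$\Psi'(z)=\min(\lambda_0^{p-2}z,\ z^{p-1},\ 1),\qquad z>0.$$
The derivative is concave on $[0,\infty)$, and it is at least $\lambda_0^{p-1}$ on $[\lambda_0,\infty)$. Hence, for $z\ge0$ and $A\ge1$,
$$\Psi(z)\le z\Psi'(z)\le2\Psi(z),\qquad\Psi(Az)\le A^2\Psi(z),\qquad z\le\lambda_0+\lambda_0^{1-p}\Psi(z).\tag{11}$$

**Proposition 10.** *There is a universal $c_0\in(0,1/8]$ with the following property. Let $\tau(t)$ be the largest dyadic number not exceeding $\max(1,c_0t/\kappa)$, and define $d_n$ by (6). Then for every dyadic $t$,*
$$\mathbb E_t[\Psi(w_n)]\le C\sum_{s\le t}\Big(\frac st\Big)^3\Big\{\mathbb E_s\Big[\Psi\Big(\frac{d_n}{\tau(s)}\Big)\Big]+\kappa\,\mathcal E_s\Big\},$$
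*where $\mathcal E_s=\log^2(2s)\,\Gamma_s/s+\big(\tilde{\mathbb E}_s[|w_n|]\,\Gamma_s/s\big)^{1/2}$.*

*Proof.* Put $Z_t=\mathbb E_t[\Psi(w_n)]$ and $\tilde Z_t=\tilde{\mathbb E}_t[\Psi(w_n)]$. Both are finite since $\Psi(z)\le|z|$. We claim that
$$Z_t\le\mathbb E_t[\Psi(d_n/\tau(t))]+\tfrac1{100}\tilde Z_t+C\kappa\,\mathcal E_t.\tag{12}$$
This suffices. Multiply (12) at scale $s$ by $s^3$ and sum over $s\le t$. The terms in $\tilde Z_s$ are absorbed because $(1+8+64)/100<1$.

If $\tau(t)=1$, then $d_n=w_n$ and (12) is trivial. Otherwise $t\ge16$ and $\tau(t)\le c_0t/\kappa$. Fix a dyadic $\tau<\tau(t)$, let $\xi_n$ and $W_n$ be as in Appendix D.3, and put $\Omega(z)=\Psi'(z)/z$. We have
$$\Omega(z)\le2\sum_{\lambda\in\Lambda}\lambda^{p-2}\mathbf 1_{z\le\lambda}\quad(0\le z\le1),\qquad\sum_{\lambda\in\Lambda}\lambda^{p-2}H_\lambda(z)\le C\kappa\,\Psi(z).$$
The first bound holds because $\Omega(z)=\max(z,\lambda_0)^{p-2}$ on $[0,1]$. For the second, use $H_\lambda(z)\le\lambda|z|$ when $\lambda\le|z|$, and $H_\lambda(z)\le z^2$ otherwise.

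Since $|\xi_n|\le2W_n$, on $\{W_n>1\}$ we have $\xi_n^2\Omega(W_n)\le8(W_n-\frac12)_+$. By Jensen's inequality and (2), the $\mathbb E_t$-average of this term is at most $C\Gamma_t/t$. Also $\xi_n^2\Omega(W_n)\le2|\xi_n|$ everywhere. The two estimates of Lemma 9 therefore give
$$\mathbb E_t[\xi_n^2\,\Omega(W_n)]\le C\kappa\Big(\frac\tau t\tilde Z_t+\frac{\Gamma_t}t+\min\Big\{\frac{\tilde{\mathbb E}_t[|w_n|]}\tau,\ \frac{\tau\Gamma_t}t\Big\}\Big).\tag{13}$$

Let $v_n^\tau=(f_{n+1}-f_{n+1-\tau})/\tau$. Then $v_n^1=w_n$, $v_n^\tau-v_n^{2\tau}=\xi_n/2$ and $|v_n^\tau|\le2W_n$. By convexity,
$$\Psi(v_n^\tau)-\Psi(v_n^{2\tau})\le\Psi'(W_n)|\xi_n|=\{W_n\Psi'(W_n)\}^{1/2}\{\xi_n^2\,\Omega(W_n)\}^{1/2}.$$
By (11) and Jensen's inequality, $\mathbb E_t[W_n\Psi'(W_n)]\le2\tilde Z_t$. Apply Cauchy–Schwarz and (13), and sum over dyadic $\tau<\tau(t)$. The first and third terms of (13) give geometric series, while the second occurs $O(\log t)$ times. We obtain
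$$Z_t-\mathbb E_t[\Psi(d_n/\tau(t))]\le C\sqrt{c_0}\,\tilde Z_t+C(\kappa\,\tilde Z_t\,\mathcal E_t)^{1/2}.$$
Young's inequality and a small choice of $c_0$ give (12). ∎

## E Proofs of the upper bounds

### E.1 Proof of Theorem 2(a)

Fix a dyadic $N$. Apply Proposition 10 with $p=1$, $\lambda_0=1/N$ and $\kappa=1+\log_2N$. Let $Y$ be the maximum of $t\,\mathbb E_t[|w_n|]$ over dyadic $t\le N$, which is finite.

We have $\tau(s)\ge c_0s/(2\kappa)$, so (1) gives $\mathbb E_s[\Psi(d_n/\tau(s))]\le C\kappa Q_1/s$. By Lemma 6(c), $\Gamma_s\le CQ_1$. The last inequality of (11) now yields
$$Y\le1+C\big(\kappa Q_1+\kappa^3Q_1+\kappa\sqrt{YQ_1}\big).$$
Thus $Y\le C\kappa^3Q_1$. In particular,
$$\mathbb E_N[|w_n|]\le CQ_1\log^3(2N)/N.\tag{14}$$
By (2) and monotonicity, $\varepsilon_{4N}\le\mathbb E_N[|w_n|]+C\Gamma_N/N$. Monotonicity extends the bound to every $n\ge2$. ∎

### E.2 The length of a dyadic block

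Let $q\in(1,2]$ and assume $Q_q<\infty$. Put
$$\delta=(q-1)/64,\qquad p=1+2\delta,\qquad\kappa=(1-2^{1-p})^{-1}.$$
This $\kappa$ is admissible for every $\lambda_0$. The lags $\tau(s)$ and increments $d_n$ of Proposition 10 thus do not depend on $\lambda_0$. For $\theta\ge1$ put
$$\Phi_\theta(z)=\min(z^2/\theta,\ \theta^{1-p}|z|^p).$$

**Lemma 11.** *For $t=2^j$ and $1\le\theta\le t$,*
$$\sum_{n=t}^{2t-1}\varepsilon_{2n+1}\le C_q\Big(\theta\,\mathrm P\big(\Xi>\delta(j+1)\big)+\sum_{s\le t}\frac st\,\mathbb E_s[\Phi_\theta(d_n)]+Q_qt^{-\delta}\Big).$$

*Proof.* Take $\lambda_0=\theta/t$ and $L=\delta(j+1)$. Lemma 6(b), Lemma 4 and (11) bound the left side by
$$C\theta\,\mathrm P(\Xi>L)+2t\lambda_0^{1-p}\,\mathbb E_t[\Psi(w_n)]+Ce^L\Gamma_t.$$
The last term is at most $CQ_qt^{-\delta}$, since $\Gamma_t\le CQ_qt^{-8\delta}$.

We estimate the middle term by Proposition 10. By (11),
$$t\lambda_0^{1-p}\,\Psi(z/\tau(s))\le C_q(t/s)^2\,t\lambda_0^{1-p}\,\Psi(z/t)\le C_q(t/s)^2\,\Phi_\theta(z).$$
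By (14) and Lemma 6(c), $\mathcal E_s\le C_qQ_qs^{-1-3\delta}$. Since $t\lambda_0^{1-p}\le t^{1+2\delta}$, these errors contribute at most $C_qQ_qt^{-\delta}$. ∎

### E.3 Proof of Theorem 2(b)

Take $\theta=j+1$ in Lemma 11. Markov's inequality gives $\theta\,\mathrm P(\Xi>\delta\theta)\le C_qQ_q\theta^{1-q}$. Since $p\le q\le2$, we have $\Phi_\theta(z)\le\theta^{1-q}|z|^q$. By Lemma 4, $\mathbb E_s[|d_n|^q]\le CQ_q$. Hence $t\,\varepsilon_{4t}\le C_qQ_q(j+1)^{1-q}$ for $t=2^j$, and we conclude by monotonicity. ∎

### E.4 Proof of Theorem 1

Let $q=3/2$, and assume that $Q=Q_{3/2}$ is finite. By monotonicity, $\mathcal L\le6+2\sum_{n\ge1}\varepsilon_{2n+1}$.

Apply Lemma 11 with $\theta=\sqrt{j+1}$ and sum over $j\ge0$. We have
$$\sum_{j\ge0}\sqrt{j+1}\;\mathrm P\big(\Xi>\delta(j+1)\big)\le C\,\mathrm E[\Xi^{3/2}]\le CQ.$$
Since $\Phi_\theta$ is non-increasing in $\theta$, exchanging the sums over $s$ and $t$ gives
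$$\mathcal L\le CQ+C\sum_{j\ge0}\mathbb E_{2^j}\big[\Phi_{\sqrt{j+1}}(d_n)\big].\tag{15}$$

Write $J=j+1$, $t=2^j$ and $\beta=(p-1)/(2-p)\in(0,1)$. We claim the pointwise bound
$$\Phi_{\sqrt J}(d_n)\le d_n^2R_n^{-1/2}\mathbf 1_{R_n\le t^\delta}+J^{-\beta}R_n^{1/2+\beta}\mathbf 1_{R_n>J}+4R_n^{3/2}t^{-\delta/4}.\tag{16}$$

* If $R_n>t^\delta$, then $\Phi_{\sqrt J}(d_n)\le|d_n|^p\le4R_n^p$. This is at most the third term because $p\le5/4$.
* If $R_n\le\min(t^\delta,J)$, then $\Phi_{\sqrt J}(d_n)\le d_n^2J^{-1/2}$, which is at most the first term.
* If $J<R_n\le t^\delta$, apply Young's inequality with exponents $2/p$ and $2/(2-p)$ to
$$J^{(1-p)/2}|d_n|^p=(d_n^2R_n^{-1/2})^{p/2}\cdot J^{(1-p)/2}R_n^{p/4}.$$

The last two terms of (16) are non-decreasing in $R_n$, so Lemma 4 lets us replace $R_n$ by $\Xi$. Since $\sum_{1\le J<\Xi}J^{-\beta}\le C\,\Xi^{1-\beta}$, they contribute at most $C\,\mathrm E[\Xi^{3/2}]\le CQ$ to (15).

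It remains to treat the first term. The blocks $t\le2$ contribute at most $CQ$. For the others, split according to $M/4<R_n\le M/2$ with $M\ge2$ dyadic. The condition $R_n\le t^\delta$ forces $t\ge t_0(M)$, where $t_0(M)$ is the least dyadic number that is at least $\max(4,(M/4)^{1/\delta})$. By Lemma 5,
$$G_{t_0(M)/2}\le CQ\,t_0(M)^{-16\delta}\le CQM^{-16}.$$
Proposition 8 therefore bounds the remaining contribution by
$$C\sum_{M\text{ dyadic}}M^{-1/2}\big(\mathrm E[\min(\Xi^2,M\Xi)]+QM^{-15}\big)\le C\,\mathrm E[\Xi^{3/2}]+CQ\le CQ.\qquad∎$$

## F Proof of Theorem 3

We construct the examples on a disjoint union of circles. An atomless Polish probability space is isomorphic, modulo null sets, to $\mathbb R^d$ with the Gaussian measure. IPF commutes with such isomorphisms, so this is enough.

### F.1 A reference for which IPF follows the heat equation

Let $K_0$ be a large universal integer. Take finitely or countably many integers $K_i\ge K_0$ and masses $m_i\ge e^{-K_i}$, with $\sum_im_i=1$ and $\sum_im_iK_i<\infty$.

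Let $\mathsf X=\mathsf Y$ be a disjoint union of copies $\mathbb T_i$ of $\mathbb R/2\pi\mathbb Z$. Let $\mu=\nu$ be uniform on $\mathbb T_i$ with mass $m_i$. Put $K(x)=K_i$ on $\mathbb T_i$, and
$$h_i=e^{-10K_i},\qquad\ell(x,y)=e^{-40(K(x)+K(y))}.$$
For $x\in\mathbb T_i$ let $\mathcal A\phi(x)$ be the average of $\phi$ over $[x-h_i,x+h_i]$. Define the Markov kernel
$$\mathcal P\phi(x)=\Big(1-\int\ell(x,y)\,d\mu(y)\Big)\mathcal A\phi(x)+\int\ell(x,y)\phi(y)\,d\mu(y).$$
Its density with respect to $\mu$ is symmetric and lies between $\ell(x,y)$ and $Ce^{11K(x)}$. Thus $\bar\pi(dx,dy)=\mu(dx)\mathcal P(x,dy)$ is a coupling of $\mu$ and $\nu$.

Put $\mathcal P^\pm\phi=\pm\log\mathcal Pe^{\pm\phi}$, and define $\mathcal A^\pm$ in the same way. These maps preserve order and commute with the addition of constants. Hence they are non-expansive in the supremum norm.

Let $V$ be, on each $\mathbb T_i$, a real trigonometric polynomial of degree at most $3^{K_i}$ with $|V|\le K_i$. Set
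$$\varphi_0=\mathcal P^-V,\qquad\varphi_{n+1}=\mathcal P^-\mathcal P^+\varphi_n,\qquad\pi^0=e^{\varphi_0(x)-V(y)}\,\bar\pi.$$
Then $\pi^0$ has first marginal $\mu$. Its IPF iterates satisfy $\pi^{2n+1}=e^{\varphi_n(x)-\mathcal P^+\varphi_n(y)}\bar\pi$ and
$$\varepsilon_{2n+1}=\int|e^{\varphi_n-\varphi_{n+1}}-1|\,d\mu.\tag{17}$$
Let $V_s=e^{s\partial_x^2}V$ be the heat flow on each circle, and put $n_i(s)=\lfloor3s/h_i^2\rfloor$.

**Lemma 12.** *The cost satisfies $|c(x,y)|\le C_1(K(x)+K(y))$ for a universal $C_1$, so **A1** holds. For every $i$ and $0\le s<s'\le1$,*
$$\sum_{n_i(s)\le n<n_i(s')}\varepsilon_{2n+1}\ge\frac{m_i}2\Big(\|V_{s'}-V_s\|_{L^1(\mathbb T_i)}-Ce^{-K_i}\Big),$$
*where the norm is taken with respect to the uniform probability measure.*

*Proof.* Fix $i$, and write $k=K_i$, $h=h_i$ and $b(x)=\max(K(x),k)$.

We first bound the interaction between circles. We have $\mathcal Pe^b\le e^b+e^{-39k}$, and hence $\mathcal P^+b\le b+e^{-39k}$. Also $\mathcal P^-\le\mathcal P^+$ and $\mathcal P^-(-\phi)=-\mathcal P^+\phi$. It follows that
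$$|\phi|\le b+r\quad\Longrightarrow\quad|\mathcal P^\pm\phi|\le b+r+e^{-39k}.$$
Starting from $|V|\le b$, we get $|\varphi_n|,|\mathcal P^+\varphi_n|\le b+1$ for $n\le3h^{-2}=3e^{20k}$. In particular, $|\varphi_0|\le K_i+1$ on $\mathbb T_i$. As $i$ is arbitrary, this proves the bound on $c$.

If $|\phi|\le b+1$ and $x\in\mathbb T_i$, then $\int\ell(x,y)e^{\pm\phi(y)}d\mu(y)\le e^{1-39k}$, whereas $\mathcal Ae^{\pm\phi}(x)\ge e^{-k-1}$. Hence
$$\mathcal P^\pm\phi=\mathcal A^\pm\phi+O(e^{-38k})\quad\text{on }\mathbb T_i.\tag{18}$$

Next put $\lambda=e^{2k}$. By Bernstein's inequality, $\|V_s^{(r)}\|_\infty\le k3^{rk}\le\lambda^r$ on $\mathbb T_i$ for every $r\ge1$. If $\|\phi^{(r)}\|_\infty\le C\lambda^r$ for $r=1,2,3$, Taylor's formula gives
$$\mathcal A^\pm\phi=\phi+\tfrac{h^2}6\big(\phi''\pm(\phi')^2\big)+O(h^3\lambda^3).$$
Apply this first to $V_s$ and then to $V_s+\frac{h^2}6(V_s''+(V_s')^2)$. The quadratic terms cancel, and non-expansiveness gives
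$$\mathcal A^-\mathcal A^+V_s=V_s+\tfrac{h^2}3V_s''+O(h^3\lambda^3)=V_{s+h^2/3}+O(h^3\lambda^3).$$
On $\mathbb T_i$ we also have $\varphi_0=V+O(h^2\lambda^2)$. Using (18) and non-expansiveness over at most $3h^{-2}$ steps, we find
$$\sup_{0\le s\le1}\|\varphi_{n_i(s)}-V_s\|_{L^\infty(\mathbb T_i)}\le C\big(h\lambda^3+h^{-2}e^{-38k}\big)\le Ce^{-k}.$$
For $K_0$ large, this implies $|\varphi_{n+1}-\varphi_n|\le1$ on $\mathbb T_i$ for $n<n_i(1)$. We conclude from (17), the inequality $|e^z-1|\ge|z|/2$ for $|z|\le1$, and the triangle inequality. ∎

### F.2 Proof of parts (a) and (b)

On a circle with $K_i=k$ take
$$V(x)=\frac k2\,\mathrm{Im}\prod_{r=0}^{k-1}\Big(1+\frac{\sqrt{-1}}{\sqrt k}\cos(3^rx)\Big).$$
Its degree is at most $3^k$, and $|V|\le\frac k2(1+1/k)^{k/2}\le k$. Balanced ternary expansions are unique, so the Fourier coefficient of $V$ at frequency $3^r$ is $\sqrt k/4$ for $0\le r<k$. The $L^1$ norm dominates each Fourier coefficient, and therefore
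$$\|V_{9^{-r}}-V_{9^{-r-1}}\|_{L^1(\mathbb T_i)}\ge(e^{-1/9}-e^{-1})\frac{\sqrt k}4\ge\frac{\sqrt k}8.$$
Apply Lemma 12 on these $k$ disjoint time intervals. For $K_0$ large,
$$\mathcal L\ge m_iK_i^{3/2}/20\quad\text{for every }i.\tag{19}$$

A single circle with parameter $\lfloor B/(2C_1)\rfloor$ proves (b).

For (a), we may assume $\Theta(z)\ge z$. For $i\ge1$ put $m_i=iK_i^{-3/2}$, where $K_i$ grows so fast that
$$\sum_{i\ge1}m_i\le\tfrac12,\qquad\sum_{i\ge1}m_i\,\Theta(2C_1K_i)<\infty.$$
This is possible because $\Theta(z)=o(z^{3/2})$. Put the remaining mass on a circle with parameter $K_0$. Lemma 12 gives $\int\Theta(|c|)\,d(\mu\otimes\nu)<\infty$, while (19) gives $\mathcal L\ge i/20$ for every $i\ge1$. ∎

### F.3 Proof of part (c)

Take $V(x)=K_i\cos x$ on $\mathbb T_i$. Then $\|V_1-V_{1/2}\|_{L^1(\mathbb T_i)}\ge K_i/10$. Let $N_i=2n_i(1/2)+1$, so that $\log N_i\ge K_i$.

The sum in Lemma 12 for $(s,s')=(1/2,1)$ has at most $N_i$ terms, each at most $\varepsilon_{N_i}$. Hence $N_i\varepsilon_{N_i}\ge m_iK_i/40$.

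For $i\ge1$ put $m_i=i^{-2}K_i^{-q}$, with $K_i$ so large that $m_i\ge e^{-K_i}$ and $b_{N_i}\le i^{-3}$. Put the remaining mass on a circle with parameter $K_0$. Then $c\in L^q$, and
$$\frac{N_i(\log N_i)^{q-1}\varepsilon_{N_i}}{b_{N_i}}\ge\frac i{40}\longrightarrow\infty.\qquad∎$$
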